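\documentclass[leqno,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cll}{\mathcal{L}}
\newcommand{\cle}{\mathcal{E}}
\newcommand{\clg}{\mathcal{G}}
\newcommand{\cla}{\mathcal{A}}
\newcommand{\bu}{\bar u}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Steady-State Queue Tails of Batch Sampling\\ in Finite Cloud Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ exponential servers that store files under an $(L,k)$ Maximum Distance Separable code, with $2\le k<L$ fixed. Requests form a Poisson stream of fixed load $\lambda<1$, and each is sent to the $k$ shortest of the $L$ queues that hold the file. When all sets of $L$ servers hold equally many files, the stationary queue length tail is known to converge, as $n\to\infty$, to a doubly exponential sequence $(\bu_m)$. We determine how far this result extends. The probability that a given queue has length at least $m=m(n)$ is asymptotic to $\bu_m$ if and only if $\bu_m\gg n^{-\beta}$, where $\beta=(L-k+1)^2/(L-k)$. At larger lengths the tail is geometric, with ratio of order $n^{-\gamma}$, where $\gamma=L(L-1)/k$ if $k\le L/2$ and $\gamma=4(L-k)-2$ if $k\ge L/2$. We identify the decay rate exactly for every $n$, and show that no placement of the files and no routing policy improves it. For $n$ divisible by $L$, the number of files needed to come within an additive constant of this rate has order $n^{1+k\gamma/L}$.

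\medskip
\noindent{\bf AMS 2020 subject classifications:} 60K25, 60K35, 60F10, 90B22, 68M20.

\noindent{\bf Keywords:} Batch sampling, MDS coding, cloud storage systems, mean field approximations, interchange of limits, tail asymptotics, lower bounds.
\end{abstract}

\section{Introduction}

A storage system that uses an $(L,k)$ Maximum Distance Separable (MDS) code keeps $L$ coded pieces of each file on different servers, and can serve a request from any $k$ of them. The Batch Sampling (BS) policy uses this freedom to read from the $k$ servers with the shortest queues. We consider $n$ such servers with Poisson requests and exponential service times. Throughout, the code parameters $2\le k<L$ and the load $\lambda\in(0,1)$ are fixed.

Li, Ramamoorthy and Srikant \cite{LRS} computed the mean field queue length tail $(\bu_m)$ for the complete placement, in which all sets of $L$ servers hold equally many files. Friedlander \cite{F} showed that $\bu$ is a stable fixed point of the fluid limit from \cite{BF}, bounded its doubly exponential decay from both sides, and established that the limits $t\to\infty$ and $n\to\infty$ can be interchanged. Hence the stationary length $Q^n_1$ of a queue satisfies $\PP(Q_1^n\ge m)\to\bu_m$ for each fixed $m$. Much of the appeal of BS lies in the fast decay of $\bu_m$. It is therefore natural to ask how much of this decay is present in a system with $n$ servers, and whether a different design would retain more of it.

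We answer both questions. For the complete placement, the approximation $\PP(Q^n_1\ge m)\sim\bu_m$ remains valid far below the scale $1/n$. It fails exactly when $\bu_m$ comes down to order $n^{-\beta}$, where $\beta=(L-k+1)^2/(L-k)$. From there on the tail is geometric, up to a prefactor polynomial in $n$ and $m$, and each further job costs a factor of order $n^{-\gamma}$. The exponent $\gamma$ changes form at code rate $k/L=1/2$. For higher rates it equals $4(L-k)-2$, although the simplest way of producing a long queue would suggest the quadratic value $(L-k+1)(L-k)$. The geometric decay rate is the best possible over all placements and all routing policies, for every $n$. Finally, for $n$ divisible by $L$, we find the best rate available with a given number of files, up to an additive constant. To come within such a constant of the optimum, order $n^L$ files, as assumed in \cite{F}, are needed if and only if $k/L\le1/2$.

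Section \ref{sec:main} describes the model and states the results. Lemma \ref{lem:rate} estimates the decay rate attached to a placement, and Theorem \ref{thm:opt} gives the lower bound for arbitrary policies and the matching constructions. Theorem \ref{thm:tail} describes the geometric tail uniformly in $n$, and Theorem \ref{thm:range} gives the exact range of the mean field approximation. These four results are proved in Sections \ref{sec:rate}, \ref{sec:opt}, \ref{sec:tail} and \ref{sec:range}, respectively.

\subsection{Related Work}

The uncoded case $k=1$ is the supermarket model, whose doubly exponential fixed point was found in \cite{VDK,M}. For that model, with sampling with replacement, Luczak and McDiarmid \cite{LM1,LM2} proved that the longest queue concentrates on two values, and that exceeding these by $j=O(\log n)$ has probability $e^{-\Omega(j\log n)}$. They also showed that the mean field error in total variation has order $1/n$ up to logarithmic factors; see \cite{G} for general error bounds of order $1/n$. Additive bounds of this size cannot give the relative error when $\bu_m\ll1/n$. Batch sampling is studied in a mean field regime in \cite{YSK}, and Park \cite{P} found the typical maximum load in its balls-into-bins version.

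For a fixed number of servers and single jobs, overflow under shortest queue routing is treated in \cite{AH,FM,PV,KSM}. The principle that the overflow exponent comes from a cheapest group of servers filling up together is due to this literature, in particular to Alanyali and Hajek \cite{AH} and Foley and McDonald \cite{FM}. We are not aware of earlier results that determine the tail of the $n$-server system for $k\ge2$. The new feature in this case is that one request can lengthen several long queues at once, and this effect shapes both $\beta$ and $\gamma$. Our proofs adapt Harris's correlation inequality \cite{H}, the comparison of associated and independent sums in \cite{DDR}, and the rank couplings of \cite{ABKU,T}.

\subsection{Notation}

We write $[r]=\{1,\dots,r\}$, with $[0]=\emptyset$, and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ and $\asymp$ depend only on $L,k,\lambda$. For a vector $Q$ of queue lengths, $Q_{(1)}\ge Q_{(2)}\ge\cdots$ are its ordered entries, with $Q_{(r)}=0$ for $r>n$. We set
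\[
T_r=\sum_{i\le r}Q_{(i)},\qquad U_m=\#\{i:Q_i\ge m\},\qquad u_m=U_m/n,\qquad W_m=\sum_{j\ge m}U_j .
\]
The generator of the queue length process under BS is $\cll$. The jump rates are bounded, so in steady state $\E\,\cll F=0$ for every integrable $F$. We also use the comparison theorem \cite[Theorem 14.3.7]{MT}: if $V,g_1,g_2\ge0$ and $\cll V\le-g_1+g_2$, then $\E g_1\le\E g_2$ in steady state.

\section{Model and Results}\label{sec:main}

There are $n\ge L$ servers. Each has an unlimited queue and its own Poisson clock of rate $k$, and completes a job whenever the clock rings and the queue is nonempty. Requests arrive as a Poisson process of rate $n\lambda$. Each request independently specifies the set $A\subset[n]$ of $L$ servers that hold its file. The law $\nu$ of $A$ is called the \emph{placement}; it accounts for both the location and the popularity of the files. A placement is \emph{balanced} if $\nu(i\in A)=L/n$ for all $i$. The \emph{complete placement} $\nu_n$ is the uniform law on all $L$-sets.

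A \emph{routing policy} is any rule that, when a request arrives, adds one job to each of at least $k$ distinct queues in $A$. It may use randomization and any information about the system. Jobs are not moved or cancelled. BS chooses the $k$ shortest queues in $A$, breaking ties uniformly at random. Under BS and $\nu_n$, which is the model of \cite{F}, the process is positive recurrent \cite{LRS}. We denote its stationary vector by $Q^n$; its law is exchangeable.

Put $s=L-k$ and $d=s+1$. The fixed point of \cite{LRS,F} is
\begin{equation}\label{eq:fixed}
\bu_0=1,\qquad \bu_{m+1}=\frac{\lambda}{k}f(\bu_m),\qquad f(x)=\E\big(\Bin(L,x)-s\big)_+ .
\end{equation}
(For this form of $f$ see \cite[Section 3]{F}.) The function $f$ is increasing and convex, with $f(0)=0$, $f(1)=k$ and
\[
f'(x)=L\,\PP(\Bin(L-1,x)\ge s)\le\min(L,L^2x).
\]
Moreover $x^d\le f(x)\le\binom Ld x^d$, and $f(x)\sim\binom Ldx^d$ as $x\to0$. Thus $\bu_m\le\lambda^m$ and $\bu_{m+1}\asymp\bu_m^d$. Consequently
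\[
m_n:=\min\{m:\bu_m\le1/n\}=\log_d\log n+O(1),\qquad \bu_{m_n}\ge cn^{-d}.
\]

A request leaves at most $s$ of its servers unused. So any policy sends at least $D_S=(|A\cap S|-s)_+$ jobs into a given nonempty set $S\subset[n]$. Define
\[
\psi_S(z)=\frac{n\lambda}{k|S|}\sum_{h=1}^k\nu(D_S\ge h)\,z^h .
\]
Let $z_S$ be the positive root of $\psi_S(z)=1$, with $z_S=\infty$ if $\psi_S\equiv0$, and let
\begin{equation}\label{eq:kappa}
\kappa(\nu)=\min_{S\ne\emptyset}|S|\log z_S,\qquad \kappa_n=\kappa(\nu_n).
\end{equation}
Under $\nu_n$ the variable $|A\cap S|$ is hypergeometric, so $\kappa_n$ is explicit. The following lemma estimates $\kappa(\nu)$ in terms of
\[
\mu_j=n\max_{|S|=j}\nu(A\supset S),\qquad \Gamma(\nu)=\min_{1\le h\le k}\frac{s+h}{h}\log\frac1{\mu_{s+h}} .
\]

\begin{lemma}\label{lem:rate}
Every placement satisfies $\kappa(\nu)\le\Gamma(\nu)+C$. If $\nu$ is balanced, then $\kappa(\nu)\ge\max\{c,\Gamma(\nu)-C\}$, and every minimizing set in \eqref{eq:kappa} has at most $C$ elements.
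\end{lemma}

For the complete placement $\mu_j\asymp n^{1-j}$. The lemma therefore gives $\kappa_n\ge c$ and
\begin{equation}\label{eq:gamma}
\kappa_n=\gamma\log n+O(1),\qquad
\gamma=\min_{1\le h\le k}\frac{(s+h)(s+h-1)}{h}=
\begin{cases}L(L-1)/k,& k\le L/2,\\ 4(L-k)-2,& k\ge L/2.\end{cases}
\end{equation}
Indeed, the fraction equals $4s-2+(h-s)(h-s+1)/h$, which is nonincreasing over the integers $h\le s$ and strictly increasing over $h\ge s$.

Formula \eqref{eq:gamma} has the following interpretation. Requests containing a given group of $s+h$ servers arrive at a rate of order $n^{1-s-h}$, and each forces $h$ jobs into the group. Lifting the group by one level takes $(s+h)/h$ such requests. Without coding only $h=1$ is possible, which gives $s(s+1)$. With coding a larger group can be cheaper, and at code rates of at least $1/2$ a group of $2s$ servers attains the minimum.

\begin{theorem}\label{thm:opt}
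Let $n\ge L$ and let $\nu$ be any placement.
\begin{enumerate}
\item[i)] For every routing policy, every initial distribution and every $m\ge1$,
\[
\liminf_{t\to\infty}\PP\big(\max_iQ_i(t)\ge m\big)\ge e^{-m\,\kappa(\nu)_+}.
\]
\item[ii)] If $\kappa(\nu)>0$, then under BS there is a unique invariant distribution, and it satisfies
\[
\lim_{m\to\infty}m^{-1}\log\PP\big(\max_iQ_i\ge m\big)=-\kappa(\nu).
\]
\item[iii)] $\kappa(\nu)\le\kappa_n$.
\item[iv)] If $L$ divides $n$ and $I\ge n$, then the supremum of $\kappa$ over the placements supported on at most $I$ sets is
\[
\min\Big\{\gamma\log n,\ \frac Lk\log\frac In\Big\}+O(1).
\]
This value is achieved, up to $O(1)$, by a balanced placement of at most $I$ equally popular files.
\end{enumerate}
\end{theorem}

Thus no finite system has a super-exponential tail, and BS with the complete placement has the optimal decay rate. By part (iv), coming within an additive constant of that rate takes order $n^{1+k\gamma/L}$ files. The exponent $1+k\gamma/L$ equals $L$ if $k\le L/2$, and is smaller than both $L$ and $4s-1$ if $k>L/2$.

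Part (ii) concerns $m\to\infty$ with $n$ fixed. The next theorem shows that, for the complete placement, the geometric regime starts within a bounded distance of $m_n$.

\begin{theorem}\label{thm:tail}
For all $n\ge L$ and all integers $j\ge0$,
\[
\big|\log\PP(Q^n_1\ge m_n+j)+\kappa_n\,j\big|\le C\log(n+j).
\]
In particular, $\log\PP(Q_1^n\ge m_n+j)=-\gamma j\log n+O(j+\log n)$.
\end{theorem}

Our last result locates the point at which the fixed point stops describing the finite system.

\begin{theorem}\label{thm:range}
Let $\beta=(L-k+1)^2/(L-k)$.
\begin{enumerate}
\item[i)] For all $n\ge L$ and $m\ge2$,
\[
\PP(Q_1^n\ge m)\ge\bu_m\max\big\{1,\ c\,(n^\beta\bu_m)^{-1/\beta}\big\}.
\]
\item[ii)] For any sequence $m=m(n)$,
\[
\frac{\PP(Q_1^n\ge m)}{\bu_m}\to1\qquad\text{if and only if}\qquad n^\beta\,\bu_m\to\infty .
\]
\end{enumerate}
\end{theorem}

Informally, a queue reaches length $m$ when a request meets $d$ queues of length at least $m-1$. Put $x=\bu_{m-2}$. Two given queues reach length $m-1$ through separate requests with probability of order $x^{2s+2}$, and through one common request with probability of order $x^{s+2}/n$. The mean field limit ignores the second possibility. It becomes relevant at $x^s\asymp1/n$, which is where $\bu_m\asymp x^{d^2}\asymp n^{-\beta}$.

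For example, a $(14,10)$ code has $\beta=25/4$ and $\gamma=14$, whereas $s(s+1)=20$. It needs order $n^{11}$ files, rather than $n^{14}$, in the sense above. We note that beyond the range of Theorem \ref{thm:range}(ii) we do not identify the polynomial prefactor left open by Theorem \ref{thm:tail}.

\section{Proof of Lemma \ref{lem:rate}}\label{sec:rate}

Write $\Gamma=\Gamma(\nu)$. Choose $h$ attaining the minimum in $\Gamma$, and a set $S$ of size $s+h$ attaining $\mu_{s+h}$. Keeping only the $h$-th term of $\psi_S(z_S)=1$ gives $\lambda\mu_{s+h}z_S^h\le kL$. Hence $\kappa(\nu)\le\Gamma+C$.

Now let $\nu$ be balanced, and let $S$ be any set with $z_S<\infty$. Put $r=|S|$. Since $D_S\le\frac kL|A\cap S|$, we have $\psi_S(1)=\frac{n\lambda}{kr}\E D_S\le\lambda$. So $\psi_S(z)\le\lambda z^k$ for $z\ge1$, and
\begin{equation}\label{eq:c0}
\log z_S\ge c_0:=k^{-1}\log(1/\lambda).
\end{equation}
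This gives $\kappa(\nu)\ge c_0$. It also gives the remaining claims when $\Gamma$ is below any fixed constant, so we may assume that $\Gamma$ is large.

Some term of $\psi_S(z_S)$, say the $h$-th, is at least $1/k$. For this term $s+h\le\min(r,L)$, and a union bound gives $n\nu(D_S\ge h)\le r^L\mu_{s+h}$. Hence $r^L\mu_{s+h}z_S^h\ge1$, and so
\begin{equation}\label{eq:zlow}
\log z_S\ge\frac{\Gamma}{\min(r,L)}-L\log r .
\end{equation}
If $r\le4L$, this yields $r\log z_S\ge\Gamma-C$. If $4L<r\le2\Gamma/c_0$, the right side of \eqref{eq:zlow} is at least $\Gamma/(2L)$, so $r\log z_S\ge2\Gamma$. If $r>2\Gamma/c_0$, then $r\log z_S\ge2\Gamma$ by \eqref{eq:c0}. Thus $\kappa(\nu)\ge\Gamma-C$. Since $\kappa(\nu)\le\Gamma+C<2\Gamma$, a minimizing set has at most $4L$ elements. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{sec:opt}

We begin with a lower bound and a drift estimate. Both will be used again in Section \ref{sec:tail}.

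\begin{lemma}\label{lem:lower}
Let $|S|=r$ and $1<z_S<\infty$. Let $Z$ be an $\NN_0$-valued function of a stationary Markov chain with bounded rates. Suppose that, from every state, $Z$ decreases only by unit steps and at rate at most $kr$. Suppose also that, for each $h\in[k]$, it increases by $h$ or more at rate at least $n\lambda\nu(D_S\ge h)$. Then, for integers $x\ge x_0\ge0$,
\[
\PP(Z\ge x)\ge z_S^{-(x-x_0)-r+1}\,\PP(Z\ge x_0).
\]
\end{lemma}

\begin{proof}
For $x\ge1$, the stationary flows into and out of $\{Z\ge x\}$ are equal, so
\[
kr\,\PP(Z=x)\ge n\lambda\sum_{h}\nu(D_S\ge h)\,\PP(Z=x-h).
\]
Sum this over all values from $x$ upwards, and put $g(x)=z_S^x\PP(Z\ge x)$ for $x\in\ZZ$. Since $\psi_S(z_S)=1$ and $D_S\le r-1$, we find that $g(x)$ is at least a convex combination of $g(x-1),\dots,g(x-r+1)$. The bound $g(y)\ge z_S^{x_0-r+1}\PP(Z\ge x_0)$ is clear for $x_0-r+1\le y\le x_0$. By induction it holds for all larger $y$.
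\end{proof}

\begin{lemma}\label{lem:drift}
Let $0<\alpha<\kappa(\nu)$ and let $R\ge2$ be an integer. Define $\delta$ and $\eta$ by
\[
\delta=(1-e^{-\alpha/R})(1-e^{-(\kappa(\nu)-\alpha)/R}),\qquad e^{3\eta}=4R(ne^\alpha+1)/\delta .
\]
Put $V_r=\exp(\alpha T_r/r+\eta r^2)$ and $V=\sum_{r=1}^{R-1}V_r$. Then, under BS,
\[
\cll V\le-\delta V+\frac\delta4\,(V+V_R).
\]
\end{lemma}

\begin{proof}
Fix $r<R$. Suppose first that $Q_{(r)}>Q_{(r+1)}$. The set $S$ of the $r$ longest queues is then uniquely defined, these queues are nonempty, and $S$ is still a set of $r$ longest queues after one transition. BS sends exactly $D_S$ jobs into $S$. Take $z=e^{\alpha/r}$. Using $z^D-1=(1-z^{-1})\sum_{h=1}^Dz^h$, we get
\[
\frac{\cll V_r}{V_r}=n\lambda\,(\E z^{D_S}-1)-kr(1-z^{-1})=-kr(1-z^{-1})\big(1-\psi_S(z)\big).
\]
By \eqref{eq:kappa}, $z\le z_Se^{-(\kappa(\nu)-\alpha)/r}$, and so $\psi_S(z)\le e^{-(\kappa(\nu)-\alpha)/r}$. Hence $\cll V_r\le-\delta V_r$.

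Suppose next that $Q_{(r)}=Q_{(r+1)}$, so that $T_{r-1}+T_{r+1}=2T_r$. Since $(r-1)^3+(r+1)^3=2r(r^2+3)$,
\[
\log V_r+3\eta=\frac{r-1}{2r}\log V_{r-1}+\frac{r+1}{2r}\log V_{r+1},
\]
where the first term on the right is absent if $r=1$. Thus $V_r\le e^{-3\eta}(V+V_R)$. A request increases $T_r/r$ by at most one, and a service completion does not increase it. Therefore
\[
\cll V_r+\delta V_r\le(ne^\alpha+1)V_r\le\frac{\delta}{4R}(V+V_R).
\]
Summing over $r<R$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(i) Let $S$ attain the minimum in \eqref{eq:kappa}, and put $r=|S|$. Let $Y$ start at $0$, increase by $D_S$ at each request, and decrease by one, if positive, whenever a clock in $S$ rings. Under any policy, $Y(t)\le\sum_{i\in S}Q_i(t)$ for all $t$. Hence $Y(t)\ge r(m-1)+1$ implies $\max_iQ_i(t)\ge m$.

The process $Y$ is a single server queue with batch arrivals and load $\psi_S(1)$. If $\kappa(\nu)\le0$, the load is at least one, and $Y(t)\to\infty$ in probability. Otherwise $Y$ is positive recurrent. Lemma \ref{lem:lower} with $x_0=0$ then gives
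\[
\lim_{t\to\infty}\PP\big(Y(t)\ge r(m-1)+1\big)\ge z_S^{-rm}=e^{-m\kappa(\nu)}.
\]

(ii) Fix $\alpha\in(0,\kappa(\nu))$ and apply Lemma \ref{lem:drift} with $R=n+1$. Since $T_{n+1}=T_n$, we have $V_{n+1}\le V_n+C'$ for a constant $C'=C'(n,\nu,\alpha)$. Thus $\cll V\le-\delta V/2+C'$. The sublevel sets of $V$ are finite, and the empty state can be reached from every state. By Foster's criterion there is a unique invariant distribution, and the comparison theorem gives $\E e^{\alpha Q_{(1)}}\le\E V<\infty$. Letting $\alpha\uparrow\kappa(\nu)$ gives the upper bound on the tail. Part (i) gives the lower bound.

(iii) Let $r$ be the size of a minimizing set for $\nu_n$, and let $z=e^{\kappa_n/r}$ be its root. The average of $\psi_S(z)$ over all $r$-sets $S$ does not depend on the placement, so it equals $1$. Some $r$-set therefore has $\psi_S(z)\ge1$ under $\nu$. For this set $z_S\le z$.

(iv) If $\nu$ is supported on at most $I$ sets, then $\mu_L\ge n/I$. Lemma \ref{lem:rate} gives $\kappa(\nu)\le\frac Lk\log(I/n)+C$. Together with (iii) and \eqref{eq:gamma}, this is the upper bound.

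For the lower bound we use the classical polynomial construction of orthogonal arrays. Write $n=Lq$, and label the servers by $[L]\times\ZZ/q\ZZ$. Let $I'=\min(I,q^L)$. Choose $a\in[L-1]$ with $q^a\le I'\le q^{a+1}$, and put $b=\lfloor I'/q^a\rfloor$. The files are the vectors $(c_0,\dots,c_a)$ of residues modulo $q$ with $c_a\in\{0,\dots,b-1\}$, and they are equally popular. There are $bq^a\in[I'/2,I']$ of them. The file $(c_0,\dots,c_a)$ is stored on the servers
\[
(i,\ c_0+c_1i+\dots+c_ai^a),\qquad i\in[L].
\]
This placement is balanced, since $c_0$ is uniform and independent of the other coefficients.

Fix $j$ servers. They share no file unless their first coordinates are distinct. In that case put $j'=\min(j,a+1)$ and fix the coefficients of index at least $j'$. The remaining coefficients of a shared file solve a $j'\times j'$ Vandermonde system modulo $q$. Its integer determinant $\Delta$ satisfies $0<|\Delta|\le C$. By the Smith normal form, there are at most $|\Delta|$ solutions. So the proportion of files shared by the $j$ servers is at most $Cq^{-j}$ if $j\le a$, and at most $C/I'$ if $j>a$. In both cases $\mu_j\le C\max(n^{1-j},n/I)$. Therefore
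\[
\Gamma(\nu)\ge\min_{h\in[k]}\frac{s+h}h\min\Big\{(s+h-1)\log n,\ \log\frac In\Big\}-C=\min\Big\{\gamma\log n,\ \frac Lk\log\frac In\Big\}-C .
\]
Lemma \ref{lem:rate} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:tail}}\label{sec:tail}

From now on we consider BS with the complete placement, and write $Q=Q^n$. Put
\[
p_m=\PP(Q_1\ge m),\qquad p_{m,r}=\PP(Q_1\ge m,\dots,Q_r\ge m),\qquad H_m=\sum_{i=1}^L1_{\{Q_i\ge m\}}.
\]
For $m\ge0$, a request $A$ increases $W_{m+1}$ by $(\#\{i\in A:Q_i\ge m\}-s)_+$. Service completions decrease $W_{m+1}$ by one at rate $kU_{m+1}$. Since $\E W_1<\infty$ by Theorem \ref{thm:opt}(ii), stationarity and exchangeability give
\begin{equation}\label{eq:balance}
k\,p_{m+1}=\lambda\,\E(H_m-s)_+ .
\end{equation}

The lower bound in Theorem \ref{thm:tail} will follow from Lemma \ref{lem:lower} and a correlation inequality. For the upper bound we apply Lemma \ref{lem:drift} with $R$ independent of $n$. Most of the work consists in bounding $\E V_R$, which is done in Lemmas \ref{lem:apriori}--\ref{lem:topR}.

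\begin{lemma}\label{lem:assoc}
Bounded increasing functions of $Q$ are nonnegatively correlated. Moreover, for $m\ge0$,
\begin{equation}\label{eq:cov}
k\,p_{m+1}\ge\lambda f(p_m)+\lambda\,\PP\big(\Bin(L-2,p_m)=s-1\big)\,(p_{m,2}-p_m^2).
\end{equation}
In particular $p_m\ge\bu_m$, and $p_{m,r}\ge\bu_m^r$ for $r\le n$.
\end{lemma}

\begin{proof}
Give each request a random ordering of its servers, to be used for breaking ties. Suppose that $x\le y$ coordinatewise and $x_i=y_i$. Every server preferred to $i$ in state $y$ is also preferred to $i$ in state $x$. So if $i$ is chosen in state $x$, it is chosen in state $y$. Requests therefore preserve the coordinatewise order, as do service completions. Hence the semigroup $P_t$ preserves increasing functions.

We now argue as in \cite{H}. Let $q(x,y)$ denote the jump rates. For bounded $F,G$, stationarity gives
\[
-\frac d{dt}\E\big[P_tF(Q)\,P_tG(Q)\big]=\E\sum_yq(Q,y)\big(P_tF(y)-P_tF(Q)\big)\big(P_tG(y)-P_tG(Q)\big).
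\]
Every jump connects comparable states, so the right side is nonnegative when $F$ and $G$ are increasing. Integrating over $t\ge0$ gives $\Cov(F,G)\ge0$.

Let $X_i=1_{\{Q_i\ge m\}}$. In $\E(H_m-s)_+$, replace $X_L,X_{L-1},\dots,X_1$ in turn by independent Bernoulli$(p_m)$ variables. Replacing $X_i$ lowers the expectation by $\Cov(1_{\{\Sigma\ge s\}},X_i)\ge0$, where $\Sigma$ is the current sum of the other $L-1$ terms. For $i=2$ this covariance equals $\PP(\Bin(L-2,p_m)=s-1)\Cov(X_1,X_2)$. The final value is $f(p_m)$, so \eqref{eq:balance} gives \eqref{eq:cov}. The last assertions follow from \eqref{eq:fixed} by induction on $m$, and from $p_{m,r}\ge p_m^r$.
\end{proof}

\begin{lemma}\label{lem:apriori}
There is $\theta=\theta(k,\lambda)>0$ such that $\E e^{\theta T_N}\le(Cn/N)^N$ for $N\in[n]$. Consequently,
\[
\PP(U_m\ge N)\le\big(Ce^{-\theta m}n/N\big)^N .
\]
\end{lemma}

\begin{proof}
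We compare BS with the system $Q'$ that sends each request to $k$ uniformly chosen servers. Start both systems empty, and rank the queues of each by decreasing length. Attach the service clocks to ranks, and let each request specify the same random $L$-set of ranks in both systems. BS uses the set $B$ of the $k$ largest of these ranks, and $Q'$ uses a uniformly chosen $k$-subset $B'$. Thus $|B\cap[r]|\le|B'\cap[r]|$ for every $r$.

We claim that the inequalities $W_m\le W'_m$, $m\ge1$, are preserved by each transition. After a request, $W_m$ takes the value
\[
W_m+|[U_{m-1}]\cap B|=W_{m-1}-|[U_{m-1}]\setminus B| .
\]
The claim follows from the first expression if $U_{m-1}\le U'_{m-1}$. Otherwise $m\ge2$, and it follows from the second. After the clock of rank $i$ rings, $W_m$ takes the value
\[
W_m-1_{\{i\le U_m\}}=W_{m+1}+|[U_m]\setminus\{i\}| .
\]
Here we use the first expression if $U_m\ge U_m'$, and the second otherwise. This proves the claim. Since $T_N=\min_{m\ge0}(Nm+W_{m+1})$, it follows that $T_N\le T_N'$ at all times.

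Each $Q'_i$ is an $M/M/1$ queue of load $\lambda$, so $\PP(Q_i'(t)\ge m)\le\lambda^m$. Choose $\theta$ with $e^{k\theta}=\lambda^{-1/2}$. Finner's inequality \cite{Fi} states that $\E\prod_iY_i\le\prod_i(\E Y_i^k)^{1/k}$ whenever the $Y_i\ge0$ are functions of independent variables, each of which enters at most $k$ of the $Y_i$. The system $Q'$ can be built from independent Poisson processes, one for each $k$-set and one for each server, and each of these affects at most $k$ queues. Therefore
\[
\E e^{\theta T_N'(t)}\le\sum_{|S|=N}\E\prod_{i\in S}e^{\theta Q_i'(t)}\le\binom nNC^N\le(Cn/N)^N.
\]
Let $t\to\infty$ and use Fatou's lemma. The second assertion follows because $U_m\ge N$ implies $T_N\ge Nm$.
\end{proof}

The next lemma is a quantitative form of the interchange of limits in \cite{F}. For $k=1$, concentration estimates of this kind are proved by other means in \cite{LM1}. Put $J=\lceil n^{1/20}\rceil$ and
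\[
\cle=\Big\{Q_{(1)}<J,\ \ \sup_m|u_m-\bu_m|\le n^{-1/3}\Big\}.
\]

\begin{lemma}\label{lem:conc}
For all large $n$, $\PP(\cle^c)\le e^{-cJ}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:apriori} there is a constant $m_*$ with $\bu_{m_*}\le L^{-2}$ such that the event $\clg=\{u_{m_*}\le L^{-2},\ Q_{(1)}<J\}$ satisfies $\PP(\clg^c)\le e^{-cJ}$ for large $n$.

Put $w_m=\sum_{j\ge m}(u_j-\bu_j)$. Sampling $L$ servers with and without replacement differ by $O(1/n)$ in total variation. So, for $m\ge1$,
\begin{align*}
\cll w_m&=\lambda\big(f(u_{m-1})-f(\bu_{m-1})\big)-k(u_m-\bu_m)+O(1/n)\\
&=a_m(w_{m-1}-w_m)+k(w_{m+1}-w_m)+O(1/n).
\end{align*}
Here $a_1=0$, and the other $a_m$ are state dependent coefficients given by the mean value theorem. They satisfy $0\le a_m\le L$, and on $\clg$ we have $a_m\le1$ for $m>m_*$.

Define weights $\omega_m=\sum_{j=m}^JL^{\min(j,m_*)}$, with $\omega_{J+1}=0$. For $m\in[J]$ we have $1\le\omega_m\le CJ$. Since $k\ge2$, we also have, on $\clg$,
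\[
a_m\omega_{m-1}+k\,\omega_{m+1}\le(a_m+k)\,\omega_m-1 .
\]
Let $\xi$ range over the $2J$ functions $\pm w_m/\omega_m$, $m\in[J]$, and let $y\ge0$ be their maximum. On $\clg$ we have $|w_{J+1}|\le C\lambda^J\le C/n$. The last two displays then give
\[
\cll\xi\le-cy/J+2L(y-\xi)+C/n\qquad\text{on }\clg .
\]

Put $\Psi=\sum_\xi e^{\sqrt n\xi}$. The jumps of $\xi$ have size at most $k/n$ and total rate at most $Cn$. Hence $\cll\Psi\le Cn\Psi$ everywhere, and $\cll e^{\sqrt n\xi}\le e^{\sqrt n\xi}(\sqrt n\,\cll\xi+C)$. Since $xe^{-x}\le1$, we have $\sqrt n(y-\xi)e^{\sqrt n\xi}\le e^{\sqrt ny}\le\Psi$. Summing over $\xi$, we obtain
\[
\cll\Psi\le\big(CJ-c\sqrt n\,y/J\big)\Psi\qquad\text{on }\clg .
\]
Choose a constant $C_0\ge1$ such that the bracket is at most $-1$ when $\sqrt ny\ge C_0J^2$, and put $M=e^{2C_0J^2}$. The function $\log(M+\Psi)$ is integrable. By concavity of the logarithm,
\[
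0=\E\,\cll\log(M+\Psi)\le\E\frac{\cll\Psi}{M+\Psi}
\le-\frac12\PP\big(\clg,\ \sqrt ny\ge2C_0J^2\big)+CJ^2e^{-C_0J^2}+Cn\PP(\clg^c).
\]
So, with probability at least $1-e^{-cJ}$, the event $\clg$ holds and $|w_m|\le CJ^3/\sqrt n$ for all $m\ge1$. Since $u_m-\bu_m=w_m-w_{m+1}$ and $J^3/\sqrt n=o(n^{-1/3})$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $Z=W_m$ for some $m\ge1$. Let $x_0\in\NN$, $\rho\ge1$ and $\zeta\in(0,1]$. Suppose that in every state of a set $\cla$ the following hold:
\begin{enumerate}
\item[a)] if $Z\ge x_0$, then $Z$ decreases at rate at least $\rho$;
\item[b)] for each $h\in[k]$, $Z$ increases by $h$ or more at rate at most $\rho\zeta^h/(2k)$.
\end{enumerate}
Then $\PP(Z\ge x_0+x)\le\zeta^x+Cn\PP(\cla^c)$ for all $x\in\NN_0$.
\end{lemma}

\begin{proof}
Let $g(x)=\PP(Z\ge x)$ and $\varepsilon=(kn+1)\PP(\cla^c)$. For $x\ge x_0$, the identity $\E\,\cll(Z-x+1)_+=0$ gives
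\[
\rho\big(g(x)-\PP(\cla^c)\big)\le\frac\rho{2k}\sum_{h=1}^k\zeta^hg(x-h)+kn\PP(\cla^c).
\]
Hence $g(x)\le\frac1{2k}\sum_h\zeta^hg(x-h)+\varepsilon$. The bound $g(x)\le\zeta^{x-x_0}+2\varepsilon$ is trivial for $x\le x_0$, and follows for larger $x$ by induction.
\end{proof}

\begin{lemma}\label{lem:topR}
For every $K>0$ there are an integer $R\ge2$ and a constant $C_K$, depending only on $K,L,k,\lambda$, such that for all $n\ge L$ and $0<\alpha\le K\log n$,
\[
\E e^{\alpha T_R/R}\le C_K\,n^{2K}e^{\alpha m_n}.
\]
\end{lemma}

\begin{proof}
First let $n$ be large. On $\cle$ we have $u_{m_n}\le2n^{-1/3}$, so $W_{m_n+1}$ increases at rate at most $Cnu_{m_n}^2\le Cn^{1/3}$. On $\cle$ it decreases at rate $kU_{m_n+1}\ge W_{m_n+1}/J$. Apply Lemma \ref{lem:cut} with $\cla=\cle$, $x_0=\lceil n^{2/5}/2\rceil$, $\rho=x_0/J\asymp n^{7/20}$ and $\zeta=1/2$. This gives $\PP(U_{m_n+1}>n^{2/5})\le e^{-cJ}$. Using this bound for $j\le\log^2n$, and Lemma \ref{lem:apriori} for $j>\log^2n$, we obtain
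\begin{equation}\label{eq:floor}
\PP\big(U_{m_n+j}>n^{2/5}\big)\le\exp(-jn^{1/30})\qquad\text{for all }j\ge1 .
\end{equation}

On the event $\{U_{m_n+j}\le n^{2/5}\}$, the variable $W_{m_n+j+1}$ increases by $h$ or more at rate at most $Cn^{1-3(s+h)/5}\le Cn^{-h/5}$. We may therefore apply Lemma \ref{lem:cut} again, with $x_0=\rho=1$ and $\zeta=n^{-1/6}$. Fix an integer $R\ge12K+6$. Since $T_R\le R(m_n+j)+W_{m_n+j+1}$, we get from \eqref{eq:floor} that
\[
\PP\big(T_R/R>m_n+2j\big)\le\PP\big(W_{m_n+j+1}>Rj\big)\le2n^{-Rj/6}
\]
for all $j\ge1$ and all $n$ at least some $n_0$ independent of $j$. For such $n$,
\[
\E e^{\alpha(T_R/R-m_n)}\le n^{2K}+2\sum_{j\ge1}n^{K(2j+2)-Rj/6}\le3n^{2K}.
\]
The average $T_R/R$ is nonincreasing in $R$, so this bound persists if $R$ is increased. Increase $R$ until $K\log n_0\le\theta R$. Then Lemma \ref{lem:apriori} covers the finitely many $n<n_0$.
\end{proof}

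\begin{proof}[Proof of Theorem \ref{thm:tail}]
By \eqref{eq:gamma} there is a constant $K$ with $c\le\kappa_n\le K\log n$ for all $n\ge L$.

For the lower bound, let $S$ be a minimizing set in \eqref{eq:kappa}. Its size $r$ is bounded by Lemma \ref{lem:rate}. Apply Lemma \ref{lem:lower} to $Z=\sum_{i\in S}Q_i$ with $x_0=rm_n$. By Lemma \ref{lem:assoc}, $\PP(Z\ge x_0)\ge\bu_{m_n}^r\ge n^{-C}$. Hence
\[
r\,p_{m_n+j}\ge\PP\big(Z\ge r(m_n+j)\big)\ge n^{-C}e^{-\kappa_n(j+1)}\ge n^{-C-K}e^{-\kappa_nj}.
\]

For the upper bound, take $R$ from Lemma \ref{lem:topR} and apply Lemma \ref{lem:drift} with $\alpha=\kappa_n(1-1/(j+2))$. Then $\delta\ge c/(j+2)$, and so $e^\eta\le(n+j)^C$. The comparison theorem and Lemma \ref{lem:topR} give
\[
\E e^{\alpha Q_{(1)}}\le\E V\le\tfrac13\E V_R\le(n+j)^Ce^{\alpha m_n}.
\]
Since $\alpha j\ge\kappa_nj-K\log n$, Markov's inequality yields $p_{m_n+j}\le(n+j)^Ce^{-\kappa_nj}$. The second assertion of the theorem follows from \eqref{eq:gamma}.
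\end{proof}

\section{Proof of Theorem \ref{thm:range}}\label{sec:range}

Write $m=\ell+1$. For $m\ge2$ we have $\bu_m\asymp\bu_{\ell-1}^{d^2}$, and so
\begin{equation}\label{eq:tau}
(n^\beta\bu_m)^{1/\beta}\asymp n\bu_{\ell-1}^s=:\tau_n .
\end{equation}
We first prove part (i) and the necessity in part (ii). Both rest on the following estimate for a pair of queues.

\begin{lemma}\label{lem:pair}
Let $\ell\ge1$ and $\cla=\{Q_1\ge\ell,\ Q_2\ge\ell\}$. Then
\[
p_{\ell,2}+C\,\E[u_\ell1_{\cla}]\ge\bu_\ell^2\Big(\frac{n-L}{n-1}+\frac c{\tau_n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the stationary rate of the requests that send a job to server $1$ or $2$ and after which the system is in $\cla$. The rate of entries into $\cla$ equals the rate of exits, which is at most $2kp_{\ell,2}$. A queue of length at least $\ell$ receives a job only if the request contains another such queue, and so it receives jobs at rate at most $Cu_\ell$. Hence
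\[
\Lambda\le2k\,p_{\ell,2}+C\,\E[u_\ell1_{\cla}].
\]

For a fixed $L$-set $A$, let $H=\#\{i\in A:Q_i\ge\ell-1\}$. Exactly $(H-s)_+$ of these $H$ queues receive a job from a request for $A$. Requests that contain server $1$ but not server $2$ arrive at rate $\lambda L(n-L)/(n-1)$. By exchangeability, Lemma \ref{lem:assoc} and \eqref{eq:balance}, each contributes to $\Lambda$ with probability
\[
\frac1L\E\big[(H-s)_+1_{\{Q_2\ge\ell\}}\big]\ge\frac{k}{\lambda L}\,p_\ell^2\ge\frac k{\lambda L}\,\bu_\ell^2 .
\]
The same holds with the two servers exchanged.

Requests that contain both servers arrive at rate at least $c/n$. Each contributes if both servers receive a job while at length at least $\ell-1$. Since $s+2\le L$, this has probability
\[
\binom L2^{-1}\E\binom{(H-s)_+}2\ge c\,p_{\ell-1,s+2}\ge c\,\bu_{\ell-1}^{s+2}\ge c\,\bu_\ell^2/\bu_{\ell-1}^s .
\]
Adding the three contributions gives $\Lambda\ge2k\bu_\ell^2\big(\frac{n-L}{n-1}+c/\tau_n\big)$, as required.
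\end{proof}

\begin{proof}[Proof of part (i)]
The bound $p_m\ge\bu_m$ is in Lemma \ref{lem:assoc}. Since $u_\ell\le1$, Lemma \ref{lem:pair} gives $p_{\ell,2}\ge c\bu_\ell^2/\tau_n$. By \eqref{eq:balance} and Lemma \ref{lem:assoc},
\[
p_m\ge\frac\lambda k\,p_{\ell,d}\ge\frac\lambda k\,p_{\ell,2}\,\bu_\ell^{d-2}\ge c\,\bu_m/\tau_n .
\]
Now use \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of necessity in part (ii)]
Suppose that $p_m/\bu_m\to1$ but $n^\beta\bu_m$ does not tend to infinity. Pass to a subsequence along which $\tau_n\to\tau<\infty$. Part (i) shows that $\tau>0$. Then $\bu_\ell\to0$ and $p_{\ell,2}\ge\bu_\ell^2\ge n^{-C}$ for large $n$. By Lemma \ref{lem:conc},
\[
\E[u_\ell1_{\cla}]\le(\bu_\ell+n^{-1/3})\,p_{\ell,2}+\PP(\cle^c)=o(p_{\ell,2}).
\]
Lemma \ref{lem:pair} therefore gives $\liminf p_{\ell,2}/\bu_\ell^2>1$.

On the other hand, convexity of $f$ and \eqref{eq:cov} give
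\[
1\le\frac{p_\ell}{\bu_\ell}\le\frac{f(p_\ell)}{f(\bu_\ell)}\le\frac{p_m}{\bu_m}\to1 .
\]
So the last term of \eqref{eq:cov}, taken at level $\ell$, is at least a positive multiple of $\bu_\ell^{s+1}\asymp\bu_m$. The first term is at least $k\bu_m$. Hence $\liminf p_m/\bu_m>1$, a contradiction.
\end{proof}

For sufficiency, let $b=b(n)$ be the largest integer with $\bu_b\ge n^{-1/4}$. Then $\bu_b\le Cn^{-1/(4d)}$. On $\cle$ we have $u_j\le(1+n^{-1/12})\bu_j$ for all $j\le b$. Levels above $b$ are handled by the next lemma.

\begin{lemma}\label{lem:product}
Suppose that $\ell=\ell(n)\ge b$ and $\tau_n=n\bu_{\ell-1}^s\to\infty$. Then $p_{\ell,r}\le(1+o(1))\bu_\ell^r$ for every fixed $r$.
\end{lemma}

\begin{proof}
Since $\bu_{\ell-1}\ge1/n$ for large $n$, the difference $\ell-b$ is bounded. Passing to a subsequence, we may assume that it is constant. A \emph{profile} is a sequence $\bfm=(m_1,\dots,m_r)$ with $b\le m_i\le\ell$, in which $r$ and the differences $m_i-b$ do not depend on $n$. Its \emph{weight} is $\sum_i(d+1)^{m_i-b}$. In this proof constants may depend on the profile.

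Put $z=\log n$. Let $\phi_b(x)=1_{\{x\ge b\}}$, and let $\phi_j(x)=z^{x-j}1_{\{x\ge j\}}$ for $j>b$. Define
\[
F=\prod_{i=1}^r\phi_{m_i}(Q_i),\qquad G(\bfm)=\E F,\qquad \bu(\bfm)=\prod_{i=1}^r\bu_{m_i}.
\]
We show by induction on the weight that
\begin{equation}\label{eq:claim}
G(\bfm)\le(1+o(1))\,\bu(\bfm).
\end{equation}
This is trivial for the empty profile, and the profile $(\ell,\dots,\ell)$ gives the lemma.

Call a quantity \emph{negligible} if it decays faster than every power of $n$. Since $\bu(\bfm)\ge n^{-C}$, negligible terms do not affect \eqref{eq:claim}. Theorem \ref{thm:tail} and a union bound give $\E z^{2rQ_{(1)}}\le n^C$. So, by Lemma \ref{lem:conc} and the Cauchy--Schwarz inequality, the event $\cle^c$ makes a negligible contribution to each expectation below.

Let $(\bfm,b)$ denote $\bfm$ with an extra entry $b$. By exchangeability,
\begin{equation}\label{eq:base}
G(\bfm,b)\le\E\frac{F\,U_b}{n-r}\le(1+o(1))\,\bu_b\,G(\bfm)+\text{negligible}.
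\end{equation}
This proves the induction step for profiles that contain $b$. Assume from now on that all $m_i>b$. We use $\E\,\cll F=0$ and estimate each type of transition.

\smallskip
\emph{Transitions from states with $F>0$.} Service completions contribute at most $-kr(1-1/z)G(\bfm)$. When $F>0$, the servers in $[r]$ receive jobs at rate at most $Cu_b$, and a request multiplies $F$ by at most $z^k$. Since $z^k\bu_b\to0$, these requests contribute $o(G(\bfm))$ plus a negligible term.

\smallskip
\emph{Transitions from states with $F=0$.} Let $T=\{i\le r:Q_i<m_i\}$, which is nonempty, and let $B$ be the set of servers in $[r]$ that receive a job. The new value of $F$ is zero unless $B\supset T$. If $B\supset T$, it equals $z^{|B\setminus T|}F_T$, where
\[
F_T=\prod_{i\in T}1_{\{Q_i=m_i-1\}}\prod_{i\in[r]\setminus T}\phi_{m_i}(Q_i).
\]
Let $\bfm_T$ be obtained from $\bfm$ by lowering the entries in $T$ by one. Fix $i\in T$ and put $q=m_i-1$, so that $b\le q\le\ell-1$. We claim that
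\begin{equation}\label{eq:key}
\E[F_T\,u_q^a]\le(1+o(1))\,\bu(\bfm_T)\,\bu_q^a,\qquad a=0,1,\dots,s .
\end{equation}
To see this, expand $U_q^a$ as a sum over $a$-tuples of servers. A tuple with exactly $a'$ distinct entries outside $[r]$ contributes at most $G(\bfm_T,q,\dots,q)$, with $a'$ copies of $q$. This profile has smaller weight than $\bfm$, because $1+a'\le d$. There are at most $n^a$ tuples with $a'=a$, and $O(n^{a'})$ tuples for each $a'<a$. Since $n\bu_q\ge\tau_n\to\infty$, the induction hypothesis gives \eqref{eq:key}.

Suppose first that $|B|\ge2$. A request that sends a job to every server in $B$ contains $B$ together with $s$ unused servers, each with queue length at least $Q_i=q$. Such requests arrive at rate at most $Cn^{1-|B|}u_q^s$. We have $\bu_q^{s+1}\le C\bu_{m_i}$, and $\bu_{m_j-1}\le C\bu_{m_j}/\bu_{\ell-1}^s$ for the other $j\in T$. By \eqref{eq:key}, the contribution of the pair $(T,B)$ is therefore at most
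\[
C\,(z/n)^{|B\setminus T|}\,\tau_n^{1-|T|}\,\bu(\bfm)=o(\bu(\bfm)).
\]

It remains to treat $B=T=\{i\}$. When $Q_i=q$, server $i$ receives jobs at rate at most
\begin{equation}\label{eq:single}
\lambda\binom Ldu_q^s+Cu_q^{s+1}+Cu_q^{s-1}u_{q+1}.
\end{equation}
Indeed, requests containing $i$ arrive at rate $\lambda L$, and $i$ can be chosen only if at least $s$ of the other queues in the request have length at least $q$. If there are exactly $s$ such queues and all have length $q$, then $i$ is chosen with probability $1/d$. This gives the first term, since $L\binom{L-1}s/d=\binom Ld$. The second term covers requests with more than $s$ such queues. The third covers requests in which one of them is longer than $q$.

Multiply \eqref{eq:single} by $F_{\{i\}}$ and take expectations. Since $\bu_q\to0$, we have $\lambda\binom Ld\bu_q^{d}\sim k\bu_{m_i}$. So by \eqref{eq:key} the first term contributes at most $(1+o(1))k\bu(\bfm)$. The second contributes $o(\bu(\bfm))$, since $u_q\le u_b=o(1)$ on $\cle$. For the third we use
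\[
u_{q+1}\le\frac rn+\frac1n\sum_{j>r}1_{\{Q_j\ge m_i\}}.
\]
By \eqref{eq:key}, the part $r/n$ contributes at most $C\bu(\bfm)/(n\bu_q)=o(\bu(\bfm))$. The sum contributes at most $C\,\E[F_{\{i\}}1_{\{Q_{r+1}\ge m_i\}}]$. Exchanging the servers $i$ and $r+1$ bounds this by $C\,G(\bfm,b)$. By \eqref{eq:base}, that is $o(G(\bfm))$ plus a negligible term.

\smallskip
Collecting all contributions, and summing over $i\in[r]$ in the last case, we obtain
\[
(1-o(1))\,kr\,G(\bfm)\le(1+o(1))\,kr\,\bu(\bfm).
\]
This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of sufficiency in part (ii)]
Assume that $n^\beta\bu_m\to\infty$. By Lemma \ref{lem:assoc} it is enough to show that $p_m\le(1+o(1))\bu_m$. For those $n$ with $m\le b$, this follows from $p_m=\E u_m$ and Lemma \ref{lem:conc}. For the remaining $n$ we have $\ell\ge b$, and $\tau_n\to\infty$ by \eqref{eq:tau}. Since $(H_\ell-s)_+\le\binom{H_\ell}d$, equation \eqref{eq:balance} and Lemma \ref{lem:product} give
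\[
p_m\le\frac\lambda k\binom Ld\,p_{\ell,d}\le(1+o(1))\frac\lambda k\binom Ld\,\bu_\ell^d=(1+o(1))\,\bu_m .\qedhere
\]
\end{proof}

\end{document}
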